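# Sharp Quadratic Convergence of Full-Step Interior-Point Methods for Semidefinite Optimization with Kojima–Shindoh–Hara Directions

Claude

*Autonomous unpublished manuscript*

**Abstract** A full Nesterov–Todd step from a strictly feasible point with proximity $\delta<1$ is known to give a strictly feasible point with proximity at most $\delta^2/\sqrt{2(1-\delta^4)}$, exactly as in linear optimization. We ask which other search directions have this property. We prove that every member of the Kojima–Shindoh–Hara family has it, in particular both HKM directions, and that each member attains the bound for matrices of order $n\ge2$. Conversely, for $n\ge 3$, a direction whose scaling depends only on pairwise eigenvalue ratios has the property only if it lies between the two HKM directions on the region $\delta<1$. The bound fails for the AHO direction, whose sharp asymptotic constant is $1$ instead of $1/\sqrt2$. As applications, we obtain feasible and infeasible full-step methods that may use any Kojima–Shindoh–Hara direction.

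**Keywords** Interior-point methods · Semidefinite optimization · Search directions · Quadratic convergence · Polynomial complexity

**Mathematics Subject Classification** 90C22 · 90C51

## 1 Introduction

Semidefinite optimization (SDO) extends linear optimization (LO) from nonnegative vectors to positive semidefinite matrices. In LO there is one classical primal-dual Newton direction. In SDO, an interior-point method (IPM) must first symmetrize the centering equation, and each way of doing so gives a different direction [1].

The best known choices are the Nesterov–Todd (NT) direction [2], the HKM direction and its dual [3–5], and the Alizadeh–Haeberly–Overton (AHO) direction [6]. All belong to the Monteiro–Zhang (MZ) family [7, 8]. The NT and both HKM directions also belong to the Kojima–Shindoh–Hara (KSH) family [4, 9].

Full-step IPMs use no line search, so their analysis rests on an estimate for one undamped step. Let $\delta$ and $\delta^+$ be the usual proximity measure before and after the step. For LO, Roos et al. [10] proved that the step is strictly feasible if $\delta<1$, and that

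$$\delta^+\le\frac{\delta^2}{\sqrt{2(1-\delta^4)}}.\tag{1}$$

For the NT direction in SDO, De Klerk [11] obtained a weaker estimate. Wang et al. [12] then proved (1) itself, and their result was carried over to symmetric cones in [13]. Full-step infeasible IPMs were introduced by Roos [14], extended to SDO in [15, 12], and reduced to one step per iteration for LO in [16].

These proofs for SDO use a special feature of the NT direction: its scaled primal and dual parts are orthogonal and have a prescribed sum. For other directions the sum contains an additional term. Short-step methods are still polynomial, as shown in [4, 5] for HKM, by Monteiro and Tsuchiya [17] for the KSH family, and by Monteiro [8] for the MZ family. To our knowledge, however, no sharp estimate is known for these directions. This raises a natural question. Is (1) peculiar to the NT direction, and if not, which directions share it?

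We give the following answers.

- Estimate (1) holds, with no loss in constants or range, for every KSH direction. For $n\ge2$ it is attained by every member of the family (Theorem 3.2).
- For $n\geq3$ and directions determined by pairwise eigenvalue ratios, the two HKM directions are the exact limits of its validity. Beyond them, even strict feasibility fails at some point with $\delta<1$ (Theorem 5.1).
- For small $\delta$, every MZ direction satisfies $\delta^+\le\delta^2+O(\delta^3)$. The constant $1$ is sharp for AHO, which therefore violates (1) (Theorem 5.2).

The main tool is Lemma 2.2, which bounds the total amount by which the new scaled eigenvalues fall below one.

For $n\ge2$, the analysis also yields two algorithms that may use any KSH direction. The feasible one starts near the central path, and the logarithm in its iteration bound has coefficient $(\sqrt{3n}+1)/2$. The infeasible one, under the usual assumption on the size of an optimal solution, has coefficient $8n$. The coefficients in [12], for NT only, are $\sqrt{2n}$ and $20n$.

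Section 2 develops the matrix inequalities. Sections 3 and 4 treat the feasible and the infeasible method. Section 5 deals with directions outside the KSH family, and Sect. 6 concludes.

## 2 Preliminaries

We write $\mathbf S^n$, $\mathbf S^n_{++}$ and $\mathbf K^n$ for the real symmetric, positive definite and skew-symmetric matrices of order $n$. The identity matrix of any order is $E$. The inner product is $A\cdot B:=\mathrm{Tr}(A^TB)$, and $\|\cdot\|$ is the Frobenius norm. We put $\mathrm{sym}(A):=(A+A^T)/2$, $\mathrm{skw}(A):=(A-A^T)/2$ and $t_+:=\max\{t,0\}$. Note that

$$\mathrm{Tr}(A^2)=\|\mathrm{sym}(A)\|^2-\|\mathrm{skw}(A)\|^2\le\|A\|^2.\tag{2}$$

With $V\in\mathbf S^n_{++}$ we associate

$$G:=\tfrac12(V^{-1}+V),\qquad R:=\tfrac12(V^{-1}-V).$$

Thus $G=V+R$, $G^2=E+R^2$ and $G\succeq E$.

**Lemma 2.1** *Let $V\in\mathbf S^n_{++}$, and let $Z,W\in\mathbf R^{n\times p}$ satisfy $Z^TW=E$. Put*

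$$H:=V^{\frac12}ZZ^TV^{-\frac12}-V^{-\frac12}WW^TV^{\frac12},\qquad s:=\mathrm{Tr}(Z^TGZ+W^TGW)-2p.$$

*Then $s\ge0$ and $\|H\|^2\le s^2+4s$.*

*Proof* Let $N_1:=Z^TGZ$, $N_2:=W^TGW$ and $M:=N_1+N_2-2E$. Since $G\succeq E$, we have $M\succeq(Z-W)^T(Z-W)\succeq0$. Hence $s=\mathrm{Tr}(M)\ge\|M\|$. By $G\succeq E$ and (2),

$$N_1\cdot N_2\ge(Z^TZ)\cdot(W^TW)=\|ZW^T\|^2\ge\mathrm{Tr}\big((ZW^T)^2\big)=p.$$

The two terms defining $H$ have inner product $\mathrm{Tr}(ZZ^TWW^T)=p$. Using $A\cdot B\le\|(A+B)/2\|^2$, we obtain

$$\begin{aligned}\|H\|^2&=(Z^TVZ)\cdot(Z^TV^{-1}Z)+(W^TVW)\cdot(W^TV^{-1}W)-2p\\&\le\|N_1\|^2+\|N_2\|^2-2p\\&\le\|N_1+N_2\|^2-4p=\|M\|^2+4s\le s^2+4s.\qquad\square\end{aligned}$$

The next proof expresses a sum of square roots of eigenvalues through a biorthogonal pair $(Z,W)$. This device is familiar from the trace minimization principle of Bai and Li [18].

**Lemma 2.2** *Let $V\in\mathbf S^n_{++}$, and let $Q\in\mathbf R^{n\times n}$ satisfy $\omega:=\|Q\|<1$. Then*

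$$\bar X:=G+\mathrm{sym}\big(V^{\frac12}QV^{-\frac12}\big),\qquad\bar S:=G-\mathrm{sym}\big(V^{-\frac12}QV^{\frac12}\big)$$

*are positive definite. If $w_1,\dots,w_n>0$ are the square roots of the eigenvalues of $\bar X\bar S$, then*

$$\sum_{i=1}^n(1-w_i)_+\le1-\sqrt{1-\omega^2}.\tag{3}$$

*Proof* For every nonzero $z\in\mathbf R^n$,

$$z^T\bar Xz\ge z^TGz-\omega\|V^{\frac12}z\|\,\|V^{-\frac12}z\|\ge(1-\omega)z^TGz>0.$$

The same argument applies to $\bar S$.

Write $\bar X^{1/2}\bar S\bar X^{1/2}=U\Sigma^2U^T$, with $U$ orthogonal and $\Sigma=\mathrm{diag}(w_i)$. The matrix $T:=\bar X^{-1/2}U\Sigma^{1/2}$ satisfies $T^T\bar XT=\Sigma=T^{-1}\bar ST^{-T}$.

Let $I:=\{i:w_i<1\}$ and $p:=|I|$. We may assume $p\ge1$. Let $Z$ and $W$ consist of the columns of $T$ and $T^{-T}$, respectively, indexed by $I$. Then $Z^TW=E$, and Lemma 2.1 gives

$$2\sum_{i\in I}w_i=(ZZ^T)\cdot\bar X+(WW^T)\cdot\bar S=2p+s+Q\cdot H\ge2p+s-\omega\sqrt{s^2+4s}.$$

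By the Cauchy–Schwarz inequality in $\mathbf R^2$,

$$\omega\sqrt{s^2+4s}+2\sqrt{1-\omega^2}\le\sqrt{s^2+4s+4}=s+2.$$

Therefore $\sum_{i\in I}w_i\ge p-1+\sqrt{1-\omega^2}$, which is (3). $\square$

**Lemma 2.3** *Let $\delta\ge0$ and $0\le\omega<1$. Suppose that $w_1,\dots,w_n>0$ satisfy (3) and $\sum_iw_i^2\le n+\delta^2-\omega^2$. Then*

$$\sum_{i=1}^n\big(w_i^{-1}-w_i\big)^2\le\frac{\omega^4}{1-\omega^2}+\frac{\delta^4}{1+\delta^2}.$$

*Proof* For $0\le t<1$ and $x\ge0$, define

$$\phi(t):=(1-t)^{-2}+(1-t)^2-2,\qquad\chi(t):=(1-t)^{-2}-1,\qquad\psi(x):=\frac{x^2}{1+x}.$$

These functions are convex, increasing and zero at the origin, hence superadditive. Moreover, $\psi'\le1$.

Put $t_i:=(1-w_i)_+$, $\sigma_-:=\sum_i(1-w_i^2)_+$ and $\sigma_+:=\sum_i(w_i^2-1)_+$. Then $\sigma_+\le\delta^2+\sigma_--\omega^2$ and $\sum_i\phi(t_i)+\sigma_-=\sum_i\chi(t_i)$. It follows that

$$\begin{aligned}\sum_i\big(w_i^{-1}-w_i\big)^2&\le\sum_i\phi(t_i)+\psi(\sigma_+)\le\sum_i\phi(t_i)+(\sigma_--\omega^2)_++\psi(\delta^2)\\&=\max\Big\{\sum_i\phi(t_i),\ \sum_i\chi(t_i)-\omega^2\Big\}+\psi(\delta^2).\end{aligned}$$

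Let $t_0:=1-\sqrt{1-\omega^2}$. By (3), the two entries of the maximum are at most $\phi(t_0)$ and $\chi(t_0)-\omega^2$. Both of these numbers equal $\omega^4/(1-\omega^2)$. $\square$

The last lemma is a matrix form of a standard inequality from LO (cf. [10]). It is used only in Sect. 5.

**Lemma 2.4** *If $A,B\in\mathbf S^n$ and $A\cdot B=0$, then $\|AB\|^2\le\frac12\|A\|^2\|B\|^2$.*

*Proof* We may take $A=\mathrm{diag}(a_i)$, so that $\|AB\|^2=\sum_{i,j}a_i^2B_{ij}^2$. The terms with $i\ne j$ add up to

$$\sum_{i<j}(a_i^2+a_j^2)B_{ij}^2\le\tfrac12\|A\|^2\sum_{i\ne j}B_{ij}^2.$$

The numbers $a_iB_{ii}$ have sum zero, so

$$\sum_i(a_iB_{ii})^2\le\tfrac12\Big(\sum_i|a_iB_{ii}|\Big)^2\le\tfrac12\|A\|^2\sum_iB_{ii}^2.\qquad\square$$

## 3 Full KSH-step Feasible IPM

### 3.1 The SDO Problems

Let $A_1,\dots,A_m\in\mathbf S^n$ be linearly independent, and let $b\in\mathbf R^m$ and $C\in\mathbf S^n$. We study the pair

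$$\begin{aligned}&(\mathrm P)\quad\min\{C\cdot X:\ A_i\cdot X=b_i,\ i=1,\dots,m,\ X\succeq0\},\\&(\mathrm D)\quad\max\Big\{b^Ty:\ \sum_iy_iA_i+S=C,\ S\succeq0\Big\}.\end{aligned}$$

### 3.2 The Central Path

Suppose in this section that both problems are strictly feasible. For each $\mu>0$ there is then exactly one feasible triple with $XS=\mu E$, and these triples form the central path [11].

For $X,S\in\mathbf S^n_{++}$, let $D\in\mathbf S^n_{++}$ be the unique matrix with $D^2SD^2=X$. Define

$$V:=\frac{D^{-1}XD^{-1}}{\sqrt\mu}=\frac{DSD}{\sqrt\mu},\qquad\delta(X,S;\mu):=\tfrac12\|V^{-1}-V\|=\|R\|.$$

The eigenvalues of $V^2$ are those of $XS/\mu$. The matrix $D$ serves the analysis only; an HKM step, for instance, does not require it.

### 3.3 The KSH Search Directions

At a feasible point, every search direction satisfies

$$A_i\cdot\Delta X=0,\quad i=1,\dots,m,\qquad\sum_i\Delta y_iA_i+\Delta S=0.\tag{4}$$

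In particular, $\Delta X\cdot\Delta S=0$. We call $(\Delta X,\Delta S)\in\mathbf S^n\times\mathbf S^n$ a *KSH direction* if there are $\tilde X,\tilde S\in\mathbf K^n$ such that

$$(\Delta X+\tilde X)S+X(\Delta S+\tilde S)=\mu E-XS,\qquad\tilde X\cdot\tilde S\ge0.\tag{5}$$

A *member* of the family of [4] is selected by requiring $(\tilde X,\tilde S)\in\mathcal M$. Here $\mathcal M$ is a subspace of $\mathbf K^n\times\mathbf K^n$, of dimension $n(n-1)/2$, on which $\tilde X\cdot\tilde S\ge0$. For all $X,S\in\mathbf S^n_{++}$ the resulting linear system is nonsingular [4]. The conditions $\tilde S=0$, $\tilde X=0$ and $\tilde X=D^2\tilde SD^2$ give the HKM, dual HKM and NT directions, respectively [9].

We scale the direction by setting

$$F_X:=\frac{D^{-1}(\Delta X+\tilde X)D^{-1}}{\sqrt\mu},\qquad F_S:=\frac{D(\Delta S+\tilde S)D}{\sqrt\mu}.$$

The symmetric parts of these matrices are the usual scaled directions $D_X:=D^{-1}\Delta XD^{-1}/\sqrt\mu$ and $D_S:=D\Delta SD/\sqrt\mu$. The equation in (5) becomes

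$$F_XV+VF_S=E-V^2.\tag{6}$$

Multiplying by $V^{-1/2}$ on both sides shows that there is a unique $Q\in\mathbf R^{n\times n}$ with

$$V^{-\frac12}F_XV^{\frac12}=R+Q,\qquad V^{\frac12}F_SV^{-\frac12}=R-Q.\tag{7}$$

We write $\omega:=\|Q\|$ and $\delta:=\delta(X,S;\mu)$. The two transformations in (7) are inverse adjoints of each other, so

$$\delta^2-\omega^2=F_X\cdot F_S=\frac{\Delta X\cdot\Delta S+\tilde X\cdot\tilde S}{\mu}\ge\frac{\Delta X\cdot\Delta S}{\mu}.\tag{8}$$

The full step leads to $X^+:=X+\Delta X$, $y^+:=y+\Delta y$ and $S^+:=S+\Delta S$.

*Remark 3.1* Let $X,S\in\mathbf S^n_{++}$, and let $\Delta X,\Delta S\in\mathbf S^n$ be orthogonal, with $\Delta S\ne0$. Take $m=1$, $A_1=\Delta S$, $b_1=A_1\cdot X$ and $C=S$. Then $(X,0,S)$ is strictly feasible and $(\Delta X,-1,\Delta S)$ satisfies (4). All our examples are realized in this way.

### 3.4 The Generic Full KSH-step Feasible IPM

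The method is shown in Fig. 1. The member of the family may change at every iteration.

> **Input:** $\varepsilon>0$; $\theta=2/(\sqrt{3n}+1)$; a strictly feasible $(X,y,S)$ and $\mu=\mu^0$ with $\mathrm{Tr}(XS)=n\mu$ and $\delta(X,S;\mu)\le1/\sqrt6$.
>
> **while** $\mathrm{Tr}(XS)>\varepsilon$ **do**
> 1. Set $\mu:=(1-\theta)\mu$.
> 2. Compute any solution of (4) and (5).
> 3. Set $(X,y,S):=(X,y,S)+(\Delta X,\Delta y,\Delta S)$.

**Fig. 1** Full KSH-step feasible IPM

### 3.5 Analysis of the Full KSH-step Feasible IPM

#### 3.5.1 Feasibility of the Full Step

Lemma 3.1 and Theorem 3.1 do not assume (4). This allows us to use them again in Sect. 4.

**Lemma 3.1** *Let $X,S\in\mathbf S^n_{++}$, and let $(\Delta X,\Delta S)$ be a KSH direction with $\omega<1$. Then $X^+,S^+\in\mathbf S^n_{++}$, the square roots $w_i$ of the eigenvalues of $X^+S^+/\mu$ satisfy (3), and*

$$\mathrm{Tr}(X^+S^+)=n\mu+\Delta X\cdot\Delta S\le\mu(n+\delta^2-\omega^2).\tag{9}$$

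*Proof* By (7) and $V+R=G$, the matrices $V+D_X$ and $V+D_S$ are the matrices $\bar X$ and $\bar S$ of Lemma 2.2. We have $X^+=\sqrt\mu D\bar XD$ and $S^+=\sqrt\mu D^{-1}\bar SD^{-1}$, so that lemma gives the first two claims.

Taking the trace in (5) yields $\Delta X\cdot S+X\cdot\Delta S=n\mu-X\cdot S$. This proves the equality in (9). The inequality follows from (8). $\square$

#### 3.5.2 Local Quadratic Convergence to the Central Path

**Theorem 3.1** *Under the assumptions of Lemma 3.1,*

$$4\,\delta(X^+,S^+;\mu)^2\le\frac{\omega^4}{1-\omega^2}+\frac{\delta^4}{1+\delta^2}.$$

*Proof* The left-hand side is $\sum_i(w_i^{-1}-w_i)^2$. Lemma 3.1 verifies both hypotheses of Lemma 2.3. $\square$

We can now state the main result.

**Theorem 3.2** *Let $(X,y,S)$ be strictly feasible, with $\delta:=\delta(X,S;\mu)<1$. For every KSH direction satisfying (4), the full step is strictly feasible, $\mathrm{Tr}(X^+S^+)=n\mu$, and*

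$$\delta(X^+,S^+;\mu)\le\frac{\delta^2}{\sqrt{2(1-\delta^4)}}.$$

*For every $n\ge2$ and every member of the family, equality occurs on some problem for each $\delta\in(0,1)$, and strict feasibility can fail at $\delta=1$.*

*Proof* Since $\Delta X\cdot\Delta S=0$, (8) gives $\omega\le\delta$. Thus Lemma 3.1 applies, and Theorem 3.1 yields

$$4\,\delta(X^+,S^+;\mu)^2\le\frac{\delta^4}{1-\delta^2}+\frac{\delta^4}{1+\delta^2}=\frac{2\delta^4}{1-\delta^4}.$$

For sharpness, let $0<\delta\le1$, $\mu=1$ and $X=S=\mathrm{diag}(\sqrt{1+\delta^2}-\delta,1,\dots,1)$. Apply Remark 3.1 with

$$\Delta X=\mathrm{diag}(\delta,\delta,0,\dots,0),\qquad\Delta S=\mathrm{diag}(\delta,-\delta,0,\dots,0).$$

Then (5) holds with $\tilde X=\tilde S=0$. Since $(0,0)\in\mathcal M$, every member produces this direction. We obtain $X^+S^+=\mathrm{diag}(1+\delta^2,1-\delta^2,1,\dots,1)$, which proves both claims. $\square$

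In particular, the neighborhood of quadratic convergence found in [12] is valid for the whole family.

**Corollary 3.1** *If $\delta\le1/\sqrt[4]2$ in Theorem 3.2, then $\delta(X^+,S^+;\mu)\le\delta^2$.*

*Remark 3.2* The inequality $\omega\le\delta$ needs only $\Delta X\cdot\Delta S\ge0$. Hence strict feasibility and (1) also hold for KSH steps from strictly feasible points of monotone semidefinite linear complementarity problems, the setting of [4, 17], whenever $\delta<1$.

#### 3.5.3 Updating the Barrier Parameter $\mu$

**Lemma 3.2** *Let $n\ge2$, $\theta=2/(\sqrt{3n}+1)$ and $\mu^+=(1-\theta)\mu$. If $\mathrm{Tr}(XS)=n\mu$ and $\delta:=\delta(X,S;\mu)\le1/\sqrt6$, then $\delta(X,S;\mu^+)\le1/\sqrt2$.*

*Proof* We have $\mathrm{Tr}(V^2)=n$ and $\mathrm{Tr}(V^{-2})=n+4\delta^2$. This gives the standard identity [11]

$$\delta(X,S;\mu^+)^2=(1-\theta)\delta^2+\frac{n\theta^2}{4(1-\theta)}.$$

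Since $3n\theta^2=(2-\theta)^2$ and $\theta\le2/3$, the right-hand side is at most

$$\frac{1-\theta}6+\frac{(2-\theta)^2}{12(1-\theta)}=\frac12-\frac{\theta(2-3\theta)}{12(1-\theta)}\le\frac12.\qquad\square$$

#### 3.5.4 Iteration Bound

**Theorem 3.3** *Let $n\ge2$ and $0<\varepsilon<n\mu^0$. For any choice of KSH directions, the algorithm in Fig. 1 keeps its iterates strictly feasible and stops after at most*

$$\Big\lceil\frac{\sqrt{3n}+1}{2}\log\frac{n\mu^0}{\varepsilon}\Big\rceil$$

*iterations.*

*Proof* By Lemma 3.2, the proximity is at most $1/\sqrt2$ after the update of $\mu$. By Theorem 3.2, the full step restores $\delta\le1/\sqrt6$ and $\mathrm{Tr}(XS)=n\mu$. After $k$ iterations the gap is therefore $n\mu^0(1-\theta)^k\le n\mu^0e^{-k\theta}$. $\square$

A starting point with $\delta\le1/\sqrt[4]2$, as assumed in [12], meets the input condition after two full steps with $\mu$ fixed.

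## 4 Full KSH-step Infeasible IPM

### 4.1 The Perturbed Problems

We adopt the framework of [14, 15]. Assume that (P) and (D) have an optimal solution with

$$X^*\cdot S^*=0,\qquad X^*+S^*\preceq\zeta E\tag{10}$$

for a given $\zeta>0$. Start from $X^0=S^0=\zeta E$ and $y^0=0$. The initial residuals are $(r_p^0)_i:=b_i-A_i\cdot X^0$ and $R_d^0:=C-S^0$. For $0<\nu\le1$, the perturbed constraints are

$$b_i-A_i\cdot X=\nu(r_p^0)_i,\quad i=1,\dots,m,\qquad C-\sum_iy_iA_i-S=\nu R_d^0.\tag{11}$$

Throughout, $\mu=\nu\zeta^2$.

### 4.2 The Generic Full KSH-step Infeasible IPM

A full step replaces $\nu$ by $(1-\theta)\nu$ in (11) provided that

$$A_i\cdot\Delta X=\theta\nu(r_p^0)_i,\quad i=1,\dots,m,\qquad\sum_i\Delta y_iA_i+\Delta S=\theta\nu R_d^0.\tag{12}$$

As in the method of Roos [16] for LO, we take no separate centering steps.

> **Input:** $\varepsilon>0$; $\theta=1/(8n)$; $(X,y,S)=(\zeta E,0,\zeta E)$; $\nu=1$; $\mu=\zeta^2$.
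>
> **while** $\max\{\mathrm{Tr}(XS),\ \nu\|r_p^0\|,\ \nu\|R_d^0\|\}>\varepsilon$ **do**
> 1. Compute any solution of (12) and (5), with $\mu^+:=(1-\theta)\mu$ in place of $\mu$.
> 2. Set $(X,y,S):=(X,y,S)+(\Delta X,\Delta y,\Delta S)$.
> 3. Set $\mu:=\mu^+$ and $\nu:=(1-\theta)\nu$.

**Fig. 2** Full KSH-step infeasible IPM

### 4.3 Analysis of the Full KSH-step Infeasible IPM

In this subsection, $V$, $R$, $Q$, $F_X$, $F_S$, $\delta$ and $\omega$ refer to $\mu^+$. The matrix $V_0:=\sqrt{1-\theta}\,V$ refers to $\mu$.

**Lemma 4.1** *Let $X,S\in\mathbf S^n_{++}$ satisfy (11), and assume (10). For the direction in Fig. 2,*

$$\omega\le\delta+\frac{\theta}{\sqrt{1-\theta}}\cdot\frac{n+\mathrm{Tr}(V_0^2)}{\lambda_{\min}(V_0)}.$$

*Proof* By (10), the matrices

$$U_X:=\frac{\theta\nu}{\sqrt{\mu^+}}D^{-1}(X^0-X^*)D^{-1},\qquad U_S:=\frac{\theta\nu}{\sqrt{\mu^+}}D(S^0-S^*)D$$

are positive semidefinite. By (12), $\Delta X+\theta\nu(X^0-X^*)$ is orthogonal to all $A_i$, while $\Delta S+\theta\nu(S^0-S^*)$ lies in their span. Together with $\tilde X\cdot\tilde S\ge0$, this gives $(F_X+U_X)\cdot(F_S+U_S)\ge0$.

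Put $\hat U_X:=V^{-1/2}U_XV^{1/2}$ and $\hat U_S:=V^{1/2}U_SV^{-1/2}$. By (7), the last inequality is equivalent to

$$\|2Q+\hat U_X-\hat U_S\|\le\|2R+\hat U_X+\hat U_S\|.$$

Hence $\omega\le\delta+\|\hat U_X\|+\|\hat U_S\|$. For every $U\succeq0$,

$$\mathrm{Tr}(VUV^{-1}U)\le(V\cdot U)(V^{-1}\cdot U)\le\frac{(V\cdot U)^2}{\lambda_{\min}(V)^2}.$$

Applying this to $U_X$ and $U_S$, we get

$$\omega\le\delta+\frac{\theta\nu\Omega}{\mu^+\lambda_{\min}(V)},\qquad\Omega:=S\cdot(X^0-X^*)+X\cdot(S^0-S^*).\tag{13}$$

By (11), the matrices $X-X^*-\nu(X^0-X^*)$ and $S-S^*-\nu(S^0-S^*)$ are orthogonal. Let $\xi:=\zeta\,\mathrm{Tr}(X^*+S^*)\le n\zeta^2$. Expanding the inner product gives

$$\nu\Omega=X\cdot S-X\cdot S^*-X^*\cdot S+\nu\xi+\nu^2(n\zeta^2-\xi)\le X\cdot S+n\mu.$$

Now substitute this in (13) and use $X\cdot S=\mu\,\mathrm{Tr}(V_0^2)$. $\square$

**Theorem 4.1** *Let $n\ge2$ and $0<\varepsilon<n\zeta^2$, and assume (10). For any choice of KSH directions, the algorithm in Fig. 2 keeps $X$ and $S$ positive definite and stops after at most*

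$$\Big\lceil8n\log\frac{\max\{(n+1)\zeta^2,\|r_p^0\|,\|R_d^0\|\}}{\varepsilon}\Big\rceil$$

*full steps.*

*Proof* We show by induction that $X,S\succ0$ and

$$\delta(X,S;\mu)\le\tfrac16,\qquad\mathrm{Tr}(XS)\le\big(n+\tfrac1{20}\big)\mu.\tag{14}$$

This holds initially. Suppose that it holds at the start of an iteration. Then $1/\lambda_{\min}(V_0)\le(1+\sqrt{37})/6<1.181$. Since $n\ge2$, we also have

$$(1-\theta)^{-\frac12}<1.033,\qquad\theta\sqrt{n+\tfrac1{20}}<0.0895,\qquad\theta\big(2n+\tfrac1{20}\big)<0.2532.$$

The identity

$$R=\frac{\sqrt{1-\theta}}2\,(V_0^{-1}-V_0)-\frac{\theta}{2\sqrt{1-\theta}}\,V_0$$

gives $\delta\le\frac16+\frac12(1.033)(0.0895)<0.213$. By Lemma 4.1,

$$\omega<0.213+(1.033)(0.2532)(1.181)<0.522.$$

As $\delta^2<1/20$, Lemma 3.1 gives $X^+,S^+\succ0$ and the second inequality in (14). Theorem 3.1 gives

$$4\,\delta(X^+,S^+;\mu^+)^2<0.103+0.003<\tfrac19,$$

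which is the first.

After $k$ iterations, $\nu\le e^{-k/(8n)}$. The iteration bound now follows from (14). $\square$

## 5 Search Directions Outside the KSH Family

We return to strictly feasible points and write $\delta^+:=\delta(X^+,S^+;\mu)$.

### 5.1 Directions Determined by Eigenvalue Ratios

Let $f:(0,\infty)\to(0,\infty)$ satisfy $f(1)=1$ and $f(t)=f(1/t)$. Work in an orthonormal basis in which $V=\mathrm{diag}(v_i)$. The *$f$-direction* is defined by (4) and

$$(D_X)_{ij}+f(v_i/v_j)\,(D_S)_{ij}=2R_{ij},\qquad i,j=1,\dots,n.\tag{15}$$

It does not depend on the choice of basis. It exists and is unique, because in the homogeneous system $D_X\cdot D_S=0$ forces $D_S=0$.

Put $c(t):=(t+t^{-1})/2$. The choices $f=c$, $f=1$ and $f=1/c$ give the HKM, NT and dual HKM directions. In these three cases, $v_iv_jf(v_i/v_j)$ is the arithmetic, geometric and harmonic mean of $v_i^2$ and $v_j^2$.

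**Theorem 5.1** *Fix $n\ge3$. The following statements are equivalent, where (b)–(d) refer to all problems of order $n$, all $\mu>0$ and all strictly feasible points with $\delta<1$.*

*(a) $1/c(t)\le f(t)\le c(t)$ for all $t$ with $c(t)<2$.*

*(b) The $f$-direction is a KSH direction.*

*(c) The full step along the $f$-direction is strictly feasible and satisfies (1).*

*(d) The full step along the $f$-direction is strictly feasible.*

*Proof* Theorem 3.2 gives (b) ⇒ (c), and (c) ⇒ (d) is trivial.

(a) ⇒ (b). For $i\ne j$,

$$c(v_i/v_j)=G_{ii}G_{jj}-R_{ii}R_{jj}\le1+R_{ii}^2+R_{jj}^2\le1+\delta^2<2.$$

Thus (a) applies to every ratio that occurs. Define matrices $K_X$ and $K_S$ whose $(i,j)$ entries vanish when $v_i=v_j$. Otherwise, put $t:=v_i/v_j$ and $s:=(t-t^{-1})/2$, and set

$$(K_X)_{ij}:=\frac{1-c(t)f(t)}{s}(D_S)_{ij},\qquad(K_S)_{ij}:=\frac{f(t)-c(t)}{s}(D_S)_{ij}.$$

Both matrices are skew-symmetric. Both numerators are nonpositive by (a), so $K_X\cdot K_S\ge0$. For $v_i\neq v_j$, (15) and $c(t)\pm s=t^{\pm1}$ give

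$$(D_X+K_X)_{ij}=\frac{1-tf(t)}{s}(D_S)_{ij}=-t\,(D_S+K_S)_{ij}.$$

This is entry $(i,j)$ of (6) for $F_X=D_X+K_X$ and $F_S=D_S+K_S$. The entries with $v_i=v_j$ follow from $f(1)=1$. Undoing the scaling yields (5).

(d) ⇒ (a). Suppose that $f(t)>c(t)$ for some $t$ with $c(t)<2$. Put

$$g:=\sqrt{(1+c(t))/2},\qquad\eta:=\sqrt{(1+f(t))/2}>g.$$

Choose $\delta$ with $\max\{g/\eta,\sqrt{c(t)-1}\}<\delta<1$. Let $\mu=1$ and

$$X=S=V=\mathrm{diag}\big(\sqrt t,\,1/\sqrt t,\,v_3,\,1,\dots,1\big).$$

Then $G_{11}=G_{22}=g$ and $R_{11}^2+R_{22}^2=c(t)-1$. We can therefore choose $v_3$ so that $\|R\|=\delta$. Define

$$D_X:=R-\frac{\delta}{2\eta}\begin{pmatrix}1&f(t)\\f(t)&1\end{pmatrix},\qquad D_S:=R+\frac{\delta}{2\eta}\begin{pmatrix}1&1\\1&1\end{pmatrix},$$

where the $2\times2$ blocks are padded with zeros. These matrices satisfy (15), and

$$D_X\cdot D_S=\delta^2-\frac{\delta^2}{4\eta^2}\big(2+2f(t)\big)=0.$$

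By Remark 3.1, they form the $f$-direction of some problem. For $z=(1,1,0,\dots,0)^T/\sqrt2$ we find $z^TX^+z=g-\delta\eta<0$, contradicting (d).

If $f(t)<1/c(t)$, interchange $D_X$ and $D_S$ and replace $f$ by $1/f$. $\square$

### 5.2 The Monteiro–Zhang Family

For a nonsingular matrix $P$, the MZ direction is defined by (4) and

$$\mathrm{sym}\big(P(\Delta XS+X\Delta S+XS-\mu E)P^{-1}\big)=0.$$

The AHO direction corresponds to $P=E$. In scaled form, the equation reads

$$\Gamma N+N^T\Gamma=0,\qquad N:=D_XV+VD_S+V^2-E,\qquad\Gamma:=DP^TPD.\tag{16}$$

The choices $\Gamma=V^p$, $p\in\mathbf R$, give power scalings of the kind studied by Muramatsu [19].

**Corollary 5.1** *Let $n\ge3$. The MZ direction with $\Gamma=V^p$ has property (c) of Theorem 5.1 if and only if $|p|\le1$.*

*Proof* By (16), it is the $f_p$-direction with $f_p(t)=(t^{p+1}+1)/(t^p+t)$. We have $f_1=c$ and $f_{-1}=1/c$. For $t\ne1$,

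$$\frac{\partial f_p(t)}{\partial p}=\frac{(t^2-1)\,t^p\log t}{(t^p+t)^2}>0.$$

Hence (a) holds exactly when $|p|\le1$. $\square$

Estimate (1) has asymptotic constant $1/\sqrt2$ as $\delta\to0$. The corresponding constant for the whole MZ family is $1$.

**Theorem 5.2** *(i) There are absolute constants $\delta_0,K>0$ with the following property. At every strictly feasible point with $\delta\le\delta_0$, and for every nonsingular $P$, the MZ direction exists and is unique, the full step is strictly feasible, and $\delta^+\le\delta^2+K\delta^3$.*

*(ii) For every $\gamma<1$, there are problems with $n=2$ and $m=1$, and strictly feasible points with arbitrarily small $\delta>0$, at which the full AHO step gives $\delta^+>\gamma\delta^2$.*

*Proof* (i) All $O(\cdot)$ terms refer to the Frobenius norm and have absolute constants. Let $\delta\le1/4$. Then $V=E-R+O(\delta^2)$, $\lambda_{\min}(V)\ge1/2$ and $\lambda_{\max}(V)-\lambda_{\min}(V)\le2\delta$.

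Write $D_X=R+Y+Z$ and $D_S=R+Y-Z$ with $Y,Z\in\mathbf S^n$. Orthogonality means that $\|Z\|=\|R+Y\|$. Moreover,

$$\mathrm{sym}(N)=YV+VY,\qquad\mathrm{skw}(N)=ZV-VZ.$$

By (16), $N$ is similar to a skew-symmetric matrix, so $\mathrm{Tr}(N^2)\le0$. By (2),

$$\|\mathrm{sym}(N)\|\le\|\mathrm{skw}(N)\|.\tag{17}$$

In an eigenbasis of $V$, this gives $\|Y\|\le2\delta\|Z\|$. For the homogeneous system, the same inequality holds together with $\|Z\|=\|Y\|$, which forces $Y=Z=0$. Thus the direction exists and is unique, and it satisfies $\|Z\|\le2\delta$ and $\|Y\|\le4\delta^2$. Consequently $N=O(\delta^2)$ and

$$\mathrm{skw}(N)=-(ZR-RZ)+O(\delta^3)=-\mathrm{skw}(D_XD_S)+O(\delta^3).\tag{18}$$

The matrices $\bar X=V+D_X$ and $\bar S=V+D_S$ are $E+O(\delta)$, so they are positive definite for small $\delta$. Also, $\bar X\bar S-E=N+D_XD_S=O(\delta^2)$. Conjugation by $\bar X^{-1/2}$ makes this matrix symmetric and changes it by $O(\delta^3)$. Hence

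$$2\delta^+=\|N+D_XD_S\|+O(\delta^3).\tag{19}$$

Combining (17)–(19) with Lemma 2.4, we obtain

$$\begin{aligned}2\delta^+&\le\|\mathrm{skw}(D_XD_S)\|+\|\mathrm{sym}(D_XD_S)\|+O(\delta^3)\\&\le\sqrt2\,\|D_XD_S\|+O(\delta^3)\le\|D_X\|\,\|D_S\|+O(\delta^3).\end{aligned}$$

Finally, $\|D_X\|\,\|D_S\|\le\frac12\|D_X+D_S\|^2=2\delta^2+O(\delta^3)$.

(ii) Fix $\beta\in(0,1)$ with $(1+\beta)/2>\gamma$, and let $h>0$ be small. Put

$$B:=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad J:=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\quad D_X:=\sqrt2\,h\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad D_S:=hB.$$

Then $D_X\cdot D_S=0$ and $D_XD_S=h^2(B+J)/\sqrt2$. The matrix $L:=(D_X+D_S)/2$ has norm $h$. Define

$$V:=\Big(E+L^2+\frac{\beta h^2}{\sqrt2}B\Big)^{\frac12}-L=E-L+O(h^2).$$

Thus $V\succ0$ and $\delta=h+O(h^2)$. For the matrix $N$ in (16), we have $\mathrm{sym}(N)=(V+L)^2-L^2-E=\beta h^2B/\sqrt2$. As in (18), $\mathrm{skw}(N)=-h^2J/\sqrt2+O(h^3)$. Therefore

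$$N=\frac{h^2}{\sqrt2}(\beta B-\alpha J),\qquad\alpha=1+O(h).$$

For small $h$, the matrix $\Gamma:=\mathrm{diag}(\alpha+\beta,\alpha-\beta)$ is positive definite, and $\Gamma N$ is skew-symmetric.

Take $\mu=1$, $D=\Gamma^{1/2}$, $X=DVD$ and $S=D^{-1}VD^{-1}$. Then $D^2SD^2=X$, and (16) holds with $P=E$. By Remark 3.1 and part (i), $(DD_XD,\,D^{-1}D_SD^{-1})$ is the AHO direction of a problem with $m=1$. Since

$$N+D_XD_S=\frac{(1+\beta)h^2}{\sqrt2}B+O(h^3),$$

(19) shows that $\delta^+/\delta^2\to(1+\beta)/2$ as $h\to0$. $\square$

## 6 Conclusions

The sharp estimate for a full Newton step in LO, proved in [12] for the NT direction, holds throughout the KSH family. For $n\ge3$ and directions determined by pairwise eigenvalue ratios, this is the full extent of its validity. For the AHO direction, the worst-case asymptotic constant is larger by exactly the factor $\sqrt2$.

Two questions remain open. The first is to find the exact worst case of a full MZ step at a given positive $\delta$, since Theorem 5.2 is only asymptotic. The second is to find the largest admissible fixed $\theta$. Our one-step bound is sharp, but consecutive steps need not all attain it, and we do not claim that the update parameters used here are optimal.

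## References

1. Todd, M.J.: A study of search directions in primal-dual interior-point methods for semidefinite programming. Optim. Methods Softw. **11**, 1–46 (1999)
2. Nesterov, Y.E., Todd, M.J.: Primal-dual interior-point methods for self-scaled cones. SIAM J. Optim. **8**, 324–364 (1998)
3. Helmberg, C., Rendl, F., Vanderbei, R.J., Wolkowicz, H.: An interior-point method for semidefinite programming. SIAM J. Optim. **6**, 342–361 (1996)
4. Kojima, M., Shindoh, S., Hara, S.: Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices. SIAM J. Optim. **7**, 86–125 (1997)
5. Monteiro, R.D.C.: Primal-dual path-following algorithms for semidefinite programming. SIAM J. Optim. **7**, 663–678 (1997)
6. Alizadeh, F., Haeberly, J.-P.A., Overton, M.L.: Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results. SIAM J. Optim. **8**, 746–768 (1998)
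7. Zhang, Y.: On extending some primal-dual interior-point algorithms from linear programming to semidefinite programming. SIAM J. Optim. **8**, 365–386 (1998)
8. Monteiro, R.D.C.: Polynomial convergence of primal-dual algorithms for semidefinite programming based on the Monteiro and Zhang family of directions. SIAM J. Optim. **8**, 797–812 (1998)
9. Kojima, M., Shida, M., Shindoh, S.: A note on the Nesterov–Todd and the Kojima–Shindoh–Hara search directions in semidefinite programming. Optim. Methods Softw. **11**, 47–52 (1999)
10. Roos, C., Terlaky, T., Vial, J.-Ph.: Theory and Algorithms for Linear Optimization. An Interior-Point Approach. Wiley, Chichester (1997); 2nd edn., Springer, New York (2005)
11. De Klerk, E.: Aspects of Semidefinite Programming: Interior Point Algorithms and Selected Applications. Kluwer, Dordrecht (2002)
12. Wang, G.Q., Bai, Y.Q., Gao, X.Y., Wang, D.Z.: Improved complexity analysis of full Nesterov–Todd step interior-point methods for semidefinite optimization. J. Optim. Theory Appl., doi:10.1007/s10957-014-0619-2 (2014)
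13. Wang, G.Q., Kong, L.C., Tao, J.Y., Lesaja, G.: Improved complexity analysis of full Nesterov–Todd step feasible interior-point method for symmetric optimization. J. Optim. Theory Appl. **166**, 588–604 (2015)
14. Roos, C.: A full-Newton step $O(n)$ infeasible interior-point algorithm for linear optimization. SIAM J. Optim. **16**, 1110–1136 (2006)
15. Mansouri, H., Roos, C.: A new full-Newton step $O(n)$ infeasible interior-point algorithm for semidefinite optimization. Numer. Algorithms **52**, 225–255 (2009)
16. Roos, C.: An improved and simplified full-Newton step $O(n)$ infeasible interior-point method for linear optimization. SIAM J. Optim. **25**, 102–114 (2015)
17. Monteiro, R.D.C., Tsuchiya, T.: Polynomiality of primal-dual algorithms for semidefinite linear complementarity problems based on the Kojima–Shindoh–Hara family of directions. Math. Program. **84**, 39–53 (1999)
18. Bai, Z., Li, R.-C.: Minimization principles for the linear response eigenvalue problem I: theory. SIAM J. Matrix Anal. Appl. **33**, 1075–1100 (2012)
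19. Muramatsu, M.: On a commutative class of search directions for linear programming over symmetric cones. J. Optim. Theory Appl. **112**, 595–625 (2002)
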